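# Bounded and Unbounded Adaptive Gain for Two-Way Wiretap Channels with a Noisy Cross-Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite two-way wiretap channels under strong one-sided secrecy in which the link carrying the confidential message is noisy and unaffected by its receiver's input. We ask which eavesdroppers allow non-adaptive codes to retain a fixed fraction of the link capacity $c$, however noisy the link is. Call two input laws of the sender *confusable* if suitable independent inputs of the receiver make them induce the same law at the eavesdropper. Let $\Lambda$ be the largest squared Hellinger distance between the link outputs of a confusable pair. We prove that the non-adaptive secrecy capacity lies between $\Lambda/14$ and $(4+2\log|\mathcal X_1|)\Lambda+o(c)$. For a fixed eavesdropper, the last term is uniform over all links as $c\to0$. Consequently, a fixed fraction is retained if and only if the differences of confusable laws span the zero-sum vectors. When the return link is noiseless and can carry a secret key, the same condition decides whether the gain from adaptation is bounded. For the binary family of Hayashi and Chen with a sufficiently noisy binary symmetric forward link, we determine the largest non-adaptive secret rate at every return rate within a factor of 32.

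## I. Introduction

In a two-way wiretap channel, the receiver of a confidential message can protect it in two ways. It can jam the eavesdropper, which needs no adaptation. It can also supply a key, which the sender must receive before using. Hayashi and Chen [1] separated the two operationally on a binary family with noiseless cross-links. For their representative channel, adaptation increases the largest secret rate by the factor $\log2/h_2(3/20)\approx1.64$.

In this paper, we fix the eavesdropper's channel and add noise to the link from User 1 to User 2. Does the adaptive gain remain bounded? The known inner bounds suggest that it does not. For the family of [1], they give no non-adaptive secret rate once the link is sufficiently noisy, whereas a key remains available. We show that the gain is nevertheless bounded for this family, and we characterize the eavesdroppers that behave in this way.

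Cooperative jamming for two-way channels was introduced in [2]. Single-letter non-adaptive inner bounds under strong secrecy appear in [1], [3]–[5], and key exchange was studied in [3], [6]–[8]. When User 2 has no message, our non-adaptive problem is a wiretap channel with a helping interferer. The scheme of [9] for that model gives no positive rate under very strong eavesdropping. The main obstacle to a general converse is identified in [4, Remark 1]: the Csiszár–Körner method conditions on variables that destroy the independence of the two inputs. Our converse is designed to retain this independence.

Our contributions are as follows. First, for every finite eavesdropper channel, we bound the non-adaptive secrecy capacity on both sides by multiples of one single-letter quantity. The upper bound has an additive error that is negligible relative to the capacity of a weak link. It covers arbitrary stochastic encoders and assumes no degradedness.

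Second, we obtain a necessary and sufficient condition for non-adaptive codes to achieve a fixed fraction of the capacity of every forward link. With a noiseless return link that can carry a key, this condition also characterizes bounded adaptive gain.

Third, for the binary family with a sufficiently noisy forward link, we determine the tradeoff between the two users' rates within an absolute factor. We also determine the order of the block length over which the inputs must be dependent.

Several ingredients have precedents. A jammer that holds a random parameter fixed over a block is used for covert communication in [10], and confusability resembles symmetrizability of arbitrarily varying channels [11]. The converse adapts the entropy-increment argument for randomly revealed coordinates from [12], [13]. Lemma 2 uses the mixture argument of Alicki, Fannes, and Winter [14].

All results concern finite alphabets and forward links that do not depend on User 2's input. We do not determine the exact leading constant of the capacity.

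Section II defines the model, and Section III collects three estimates for the link. Sections IV and V give the construction and the converse. Section VI characterizes bounded gain, Section VII treats the binary family, and Section VIII concludes. Auxiliary proofs are in the appendices.

## II. Channel model, codes, and confusable inputs

### A. Channel model and codes

We use the code classes of [1]. The memoryless channel $P_{Y_1Y_2Z|X_1X_2}$ has finite alphabets with $|\mathcal X_1|\ge2$, and its marginals satisfy

$$P_{Y_2|X_1X_2}(y|x_1,x_2)=W(y|x_1),\qquad P_{Z|X_1X_2}=V.$$

We call $W$ the *link*, write $Y=Y_2$, and assume that its Shannon capacity $c=c(W)$ is positive. Logarithms are natural, and $h_2$ is the binary entropy.

User $i$ has a uniform message $M_i$ and private randomness, all mutually independent. An adaptive encoder may use its past outputs. A non-adaptive encoder may not, so non-adaptive codes satisfy

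$$(M_1,X_1^n)\perp(M_2,X_2^n).\tag{1}$$

A rate pair is achievable if both decoding errors and $I(M_1;Z^n)$ tend to zero. Let $C_{\rm N}$ and $C_{\rm A}$ be the suprema of the achievable rates $R_1$ for non-adaptive and adaptive codes. Shannon's outer bound gives $C_{\rm N}\le C_{\rm A}\le c$.

For a non-adaptive code, User 2's error depends on the channel only through $W$, and the leakage only through $V$. In non-adaptive converses we may therefore take $Y$ and $Z$ to be conditionally independent given the inputs. Moreover, $(M_2,X_2^n)$ is independent of $(M_1,Y^n)$, so Fano's inequality gives

$$nR_1\le I(M_1;Y^n)+o(n).\tag{2}$$

### B. Two known coding theorems

Define the $k$-letter rate

$$\Gamma_k:=\frac1k\sup\bigl[I(U;Y^k)-I(U;Z^k)\bigr],$$

where $U$ is finite and $(U,X_1^k)\perp X_2^k$. If User 2 draws independent blocks from a fixed law, User 1 faces a memoryless wiretap channel on blocks. The wiretap coding theorem [15], in its strong-secrecy form [16], thus gives $C_{\rm N}\ge\Gamma_k$ for every $k$.

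For rate pairs we use [1, Theorem 1]. For independent finite pairs $(U_1,X_1)$ and $(U_2,X_2)$, put

$$A=I(Y_2;U_1|X_2),\quad B=I(Y_1;U_2|X_1),$$
$$C=I(Z;U_1),\quad D=I(Z;U_2),\quad E=I(Z;U_1,U_2).$$

If $C<A$, $D<B$, and $E<A+B$, then non-adaptive codes achieve every nonnegative pair with

$$R_1\le\min\{A-C,\ A+B-E\},\qquad R_2\le B.\tag{3}$$

Every point of this single-letter bound has $R_1\le\Gamma_1$.

### C. Confusable inputs

For laws $P$ on $\mathcal X_1$ and $q$ on $\mathcal X_2$, let $V_{P,q}$ be the law of $Z$ under $P\times q$, and let $PW$ be the law of $Y$. Let $\mathcal V$ be the compact set of all $V_{P,q}$. For $v\in\mathcal V$, define the compact class

$$\mathcal P_v:=\{P: V_{P,q}=v\text{ for some }q\}.$$

Two laws are *confusable* if they belong to a common class. The accompanying laws of $X_2$ may differ.

Write $\mathsf h(Q,Q')=1-\sum_y\sqrt{Q(y)Q'(y)}$ for the squared Hellinger distance, and set

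$$\Lambda=\Lambda(V,W):=\max_{V_{P,q}=V_{P',q'}}\mathsf h(PW,P'W).$$

We write $f(P)$ for the mutual information of $W$ under the input law $P$, and $\|P-P'\|$ for total variation distance. Finally, put $K=1$ if $|\mathcal X_1|=2$, and $K=4+2\log|\mathcal X_1|$ otherwise.

## III. Three estimates for the link

The following estimates do not depend on the output alphabet of $W$. They are proved in Appendix A.

**Lemma 1 (Binary inputs).** Let $J\sim\mathrm{Bern}(\theta)$, and let $Y$ have conditional law $Q_J$. With $\mathsf h=\mathsf h(Q_0,Q_1)$,

$$I(J;Y)\le2\sqrt{\theta(1-\theta)}\,\mathsf h.$$

If $\theta=1/2$, then also $I(J;Y)\ge\log2-\log(2-\mathsf h)\ge\mathsf h/2$.

**Lemma 2 (Continuity relative to capacity).** For all input laws $P,P'$,

$$|f(P)-f(P')|\le5c\sqrt{\|P-P'\|}.$$

**Lemma 3 (Information within one class).** Let $U-X_1-Y$ be a Markov chain. If all the laws $P_{X_1|U=u}$ lie in one class $\mathcal P_v$, then $I(U;Y)\le K\Lambda$.

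## IV. Block-constant jamming

The construction lets User 2 choose one of two jamming laws privately and keep it for a whole block. The legitimate receiver gains information as the block grows, while the eavesdropper's information stays bounded away from one bit.

**Proposition 1 (One-block advantage).** Suppose that $V_{P_0,q_0}=V_{P_1,q_1}$ and

$$\bigl(1-\mathsf h(P_0W,P_1W)\bigr)^L\le\mathrm e^{-2}.$$

Let $U,S$ be independent uniform bits, and generate $X_1^L\sim P_U^{\otimes L}$ and $X_2^L\sim q_S^{\otimes L}$ independently. Then

$$I(U;Y^L)-I(U;Z^L)\ge0.219.\tag{4}$$

Consequently, $C_{\rm N}\ge\Lambda/14$ for every $V$ and $W$.

*Proof.* The bit $U\oplus S$ is independent of $U$. On the event $U=S$, the law of $Z^L$ is the same for both values of $U$. Hence

$$I(U;Z^L)\le I(U;Z^L|U\oplus S)\le\tfrac12\log2.$$

The quantity $1-\mathsf h$ is multiplicative over product laws, so Lemma 1 gives

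$$I(U;Y^L)\ge\log2-\log(1+\mathrm e^{-2}).$$

Subtraction proves (4). If $\Lambda>0$, take a maximizing pair and $L=\lceil2/\Lambda\rceil\le3/\Lambda$. Then $C_{\rm N}\ge\Gamma_L\ge0.073\Lambda\ge\Lambda/14$. ∎

## V. Converse for arbitrary non-adaptive codes

We now show that, over a weak link, confusable inputs are necessary for a secret rate comparable to $c$.

The proof compares two observers. A genie knows the message, the link output, and a small random sample of both inputs. Its posterior for an unsampled input pair is exactly a product law. The eavesdropper is given a larger random sample of her own outputs. For suitable sample sizes, the two observers make almost the same prediction of a further output. Given her sample, the genie's posterior for $X_1$ is then close to a single class $\mathcal P_v$.

### A. Stability of the classes

**Lemma 4.** For every $\epsilon>0$ there is $\xi=\xi(V,\epsilon)>0$ with the following property. For each law $v$ on $\mathcal Z$, there is $v^*\in\mathcal V$ such that

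$$\|V_{P,q}-v\|\le\xi\quad\Longrightarrow\quad\operatorname{dist}(P,\mathcal P_{v^*})<\epsilon.$$

*Proof.* Fix $v^*\in\mathcal V$. The pairs $(P,q)$ with $\operatorname{dist}(P,\mathcal P_{v^*})\ge\epsilon$ form a compact set whose image omits $v^*$. The complement $O(v^*)$ of this image is an open neighborhood of $v^*$. These neighborhoods cover $\mathcal V$. Choose $2\xi$ smaller than a Lebesgue number of the cover. The points of $\mathcal V$ within distance $\xi$ of any given $v$ then lie in one $O(v^*)$. ∎

### B. The sampling bound

Put $\ell=\log(|\mathcal X_1||\mathcal X_2|)$. For an integer $s\ge2$, put

$$\beta_s=\sqrt{\frac{\ell+2}{2(s-1)}}.$$

**Proposition 2 (Non-adaptive converse).** Let $\epsilon,\xi$ be as in Lemma 4. If $s^sc<1$, then

$$C_{\rm N}\le K\Lambda+c\left[s^sc+10\sqrt{\epsilon+\beta_s+2\beta_s/\xi}\right].\tag{5}$$

The bound also holds under the weaker requirement $I(M_1;Z^n)=o(n)$.

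*Proof.* Consider a reliable sequence of non-adaptive codes with leakage $o(n)$, and take $n$ sufficiently large. Write $M=M_1$ and $\mathbf X_t=(X_{1,t},X_{2,t})$.

Let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, independent of everything else. The subscript $\sigma[m]$ denotes the coordinates $\sigma(1),\dots,\sigma(m)$. Define

$$G_m=(\sigma,M,Y^n,\mathbf X_{\sigma[m]}),\qquad F_j=(\sigma,Z_{\sigma[j]}).$$

*Step 1: Size of the genie's sample.* Let $m_i=s^i\lceil nc\rceil$ for $0\le i\le s$. For large $n$ we have $m_s<n$. The entropy $H(\mathbf X_{\sigma(n)}|G_m)$ is nonincreasing in $m$ and lies in $[0,\ell]$. It therefore drops by at most $\ell/s$ between some consecutive values $m=m_i$ and $sm=m_{i+1}$. Fix this $m$ and write $G=G_m$.

For $j\le sm$, the outputs $Z_{\sigma[j]}$ are generated from $\mathbf X_{\sigma[sm]}$ with independent noise. Data processing gives

$$I(\mathbf X_{\sigma(n)};F_j|G)\le I(\mathbf X_{\sigma(n)};\mathbf X_{\sigma[sm]}|G)\le\ell/s.\tag{6}$$

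*Step 2: Size of the eavesdropper's sample.* Since $Y^n-X_1^n-(M,Z^n)$ is a Markov chain, $I(Y^n;Z^n|M)\le nc$. Using $m\ge nc$, we obtain for large $n$

$$I(G;Z_{\sigma[sm]}|\sigma)\le I(M;Z^n)+nc+m\ell\le m(\ell+2).$$

By the chain rule, some $j\in\{m,\dots,sm-1\}$ satisfies

$$I(G;Z_{\sigma(j+1)}|F_j)\le\frac{\ell+2}{s-1}.$$

Write $F=F_j$. Exchanging $\sigma(j+1)$ and $\sigma(n)$ preserves the law of $\sigma$ and the information contained in $G$ and in $F$. Thus

$$I(G;Z_{\sigma(n)}|F)\le\frac{\ell+2}{s-1}.\tag{7}$$

*Step 3: Localization of the posterior.* Given $\sigma$, the tuple $(M,X_1^n,Y^n)$ is independent of $X_2^n$ by (1). The genie observes one function of each. Hence the conditional law of $\mathbf X_{\sigma(n)}$ given $G$ is a product, which we denote by $P\times q$.

Let $\pi'$ be the conditional law of $\mathbf X_{\sigma(n)}$ given $(G,F)$, with first marginal $P'$. Let $v$ be the conditional law of $Z_{\sigma(n)}$ given $F$. The conditional law of $Z_{\sigma(n)}$ given $(G,F)$ is $\pi'V$. Pinsker's inequality applied to (6) and (7) yields

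$$\mathbb E\|P\times q-\pi'\|\le\beta_s,\qquad\mathbb E\|\pi'V-v\|\le\beta_s.$$

Therefore $\mathbb E\|V_{P,q}-v\|\le2\beta_s$.

Choose $v^*$ from Lemma 4. It is a function of $F$ alone. Let $P''$ be a point of $\mathcal P_{v^*}$ nearest to $P$. By Markov's inequality,

$$\mathbb E\|P'-P''\|\le\beta_s+\epsilon+2\beta_s/\xi=:\epsilon'.\tag{8}$$

*Step 4: Information in one further link output.* Generate $\widetilde Y^n$ from $X_1^n$ through an independent copy of $W^{\otimes n}$. Then

$$I(G;\widetilde Y_{\sigma(n)}|F)=\mathbb E\bigl[f(\mathbb E[P'|F])-f(P')\bigr].$$

Replace $P'$ by $P''$ in both terms. By Lemma 2, (8), and Jensen's inequality, each expectation changes by at most $5c\sqrt{\epsilon'}$. For fixed $F$, all values of $P''$ lie in one class, so Lemma 3 bounds the resulting difference. We conclude that

$$I(G;\widetilde Y_{\sigma(n)}|F)\le K\Lambda+10c\sqrt{\epsilon'}.\tag{9}$$

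By symmetry, (9) holds at every position $\sigma(i)$ with $i>sm$. At each of the other $sm$ positions, the left-hand side is at most $c$.

*Step 5: The rate bound.* The tuples $(M,Y^{t-1},F,Y_t)$ and $(M,Y^{t-1},F,\widetilde Y_t)$ have the same law, and $G$ contains $(M,Y^{t-1})$. Hence

$$\begin{aligned}
I(M;Y^n)&\le I(M;F)+\sum_{t=1}^nI(M,Y^{t-1};Y_t|F)\\
&\le I(M;Z^n)+\sum_{t=1}^nI(G;\widetilde Y_t|F)\\
&\le o(n)+smc+n\bigl(K\Lambda+10c\sqrt{\epsilon'}\bigr).
\end{aligned}$$

In the last line we reordered the sum by $\sigma$, which is part of $F$. Since $sm\le s^s\lceil nc\rceil$, inequality (5) follows from (2). ∎

## VI. Bounded and unbounded adaptive gain

### A. The non-adaptive capacity of a weak link

**Theorem 1.** For every finite eavesdropper channel $V$, there is a function $\omega_V$ with $\omega_V(c)\to0$ as $c\downarrow0$ such that every finite link $W(y|x_1)$ of capacity $c>0$ satisfies

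$$\frac{\Lambda(V,W)}{14}\ \le\ C_{\rm N}\ \le\ K\Lambda(V,W)+c\,\omega_V(c).$$

*Proof.* The lower bound is Proposition 1. Let $\omega_V(c)$ be the smaller of $1$ and the infimum of the bracket in (5) over admissible $\epsilon$ and $s$. The upper bound follows from Proposition 2 and $C_{\rm N}\le c$. To make the bracket small, first choose $\epsilon$ small, which fixes $\xi$. Then choose $s$ large, and finally let $c$ tend to zero. ∎

In particular, along any sequence of links with $c\to0$, we have $C_{\rm N}/c\to0$ if and only if $\Lambda/c\to0$. The additive term cannot be omitted. If $V$ is a binary symmetric channel from $X_1$ alone with crossover probability in $(0,1/2)$, and $W$ is noiseless, then $\Lambda=0<C_{\rm N}$.

### B. Characterization of the eavesdroppers

Call $V$ *maskable* if the differences $P-P'$ of confusable laws span the space of zero-sum vectors in $\mathbb R^{\mathcal X_1}$. Also define

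$$R_{\rm key}:=\max_{x_1,q}H(X_2|Z),$$

where $X_1=x_1$ and $X_2\sim q$. This is positive, for example, when $|\mathcal X_2|\ge2$ and all entries of $V$ are positive.

**Theorem 2.** Fix a finite $V$, and let $W(y|x_1)$ range over all finite links of positive capacity.

1. We have $\inf_W C_{\rm N}/c>0$ if and only if $V$ is maskable.
2. Suppose that $Y_1=X_2$ and $R_{\rm key}>0$. Then $\sup_W C_{\rm A}/C_{\rm N}<\infty$ if and only if $V$ is maskable.

In part 2, the ratio is infinite when $C_{\rm N}=0$.

*Proof. Step 1: Maskable channels.* Let $\bar P$ be uniform on $\mathcal X_1$, discard outputs that never occur, and define the seminorm

$$|g|_W^2=\sum_y\frac{(gW)(y)^2}{(\bar PW)(y)},\qquad g\in\mathbb R^{\mathcal X_1}.$$

Every law satisfies $PW\le|\mathcal X_1|\,\bar PW$. For a confusable pair, this gives

$$\Lambda\ge\frac12\sum_y\frac{(PW(y)-P'W(y))^2}{\bigl(\sqrt{PW(y)}+\sqrt{P'W(y)}\bigr)^2}\ge\frac{|P-P'|_W^2}{8|\mathcal X_1|}.$$

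Let $\mathbf 1_x$ be the point mass at $x$. By maskability, each $\mathbf 1_x-\bar P$ is a linear combination of confusable differences. Let $\mu$ bound the sum of the absolute coefficients for every $x$. It depends only on $V$. Bounding relative entropy by the $\chi^2$-divergence, we get

$$c\le\max_xD\bigl(W(\cdot|x)\,\|\,\bar PW\bigr)\le\max_x|\mathbf 1_x-\bar P|_W^2\le8|\mathcal X_1|\mu^2\Lambda.$$

Thus $C_{\rm N}\ge c/(112|\mathcal X_1|\mu^2)$ for every link.

*Step 2: Other channels.* If $V$ is not maskable, some nonconstant function $\psi:\mathcal X_1\to[-1,1]$ has equal means under any two confusable laws. Take $Y\in\{\pm1\}$ with $\mathbb E[Y|X_1=x]=\eta\psi(x)$, where $0<\eta\le1$. Then $\Lambda=0$, while $c$ is positive and tends to zero with $\eta$. Theorem 1 gives $C_{\rm N}/c\to0$. This completes part 1.

*Step 3: Adaptive codes.* We use standard key exchange [6], [7]. In a first phase, User 1 sends the maximizing symbol $x_1$, and User 2 sends i.i.d. symbols with the maximizing law $q$. Both users know these symbols exactly. Privacy amplification [16] turns them into a key $S\in\mathcal S$ of any rate below $R_{\rm key}$, with

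$$\log|\mathcal S|-H(S|Z_{\rm I})\to0,$$

where $Z_{\rm I}$ is the eavesdropper's observation in this phase.

In a second phase, User 1 sends $M_1\oplus S$ with a capacity-achieving code, and User 2 sends a constant. The total leakage is at most

$$I(M_1;M_1\oplus S,Z_{\rm I})\le\log|\mathcal S|-H(S|Z_{\rm I}).$$

Balancing the two phases gives

$$\frac{cR_{\rm key}}{c+R_{\rm key}}\le C_{\rm A}\le c.\tag{10}$$

Since $c\le\log|\mathcal X_1|$, part 2 follows from part 1. ∎

**Remark 1 (Examples).** Suppose that, for some $P$ of full support, the laws $V_{P,\mathbf 1_{x_2}}$ span $\mathbb R^{\mathcal Z}$. For uniform $q$, the law $V_{P,q}$ is interior to their convex hull, relative to the probability simplex. It stays in the hull when $P$ is perturbed. Every nearby $P'$ is therefore confusable with $P$, and $V$ is maskable. This covers almost every $V$ with $|\mathcal X_2|\ge|\mathcal Z|$, and every binary-output $V$ that depends on $x_2$.

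At the other extreme, suppose that $V_{P,q}$ determines $P$. Then $C_{\rm N}=o(c)$ uniformly over all links. For binary $X_1$, every channel that is not maskable is of this kind.

## VII. The binary family with a noisy cross-link

### A. Channel family and a variance bound

The family of [1] has parameters $0<a<b<1/2$. Its probabilities of $Z=1$ at the inputs $00,01,10,11$ are $a,\ b,\ 1-b,\ 1-a$. Relabel $0,1$ as $-1,+1$, and put

$$d=1-a-b,\qquad\kappa=(b-a)/d\in(0,1).$$

We keep the return link noiseless and make the forward link binary symmetric:

$$\mathbb E[Z|x_1,x_2]=d(x_1+\kappa x_2),\qquad\mathbb E[Y|x_1]=\eta x_1,\qquad Y_1=X_2.\tag{11}$$

Here $0<\eta\le1$, and $\eta=1$ is the channel of [1].

Because the mean of $Z$ is additive in the inputs, this family admits a converse with no asymptotic error term. Define

$$\phi(u)=\log2-h_2\Bigl(\frac{1+u}2\Bigr).$$

Then $\phi''(u)=1/(1-u^2)$, $u^2/2\le\phi(u)\le u^2\log2$, and $c=\phi(\eta)$.

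**Lemma 5.** Let $0<\zeta\le d$ satisfy $\eta^2+\eta^2/\zeta^2<1$, and put

$$\lambda(\zeta)=\frac{\eta^2\kappa^2}{1-\eta^2-\eta^2/\zeta^2}.$$

Pass $Z$ through a binary symmetric channel to obtain $\bar Z$ with conditional mean $\zeta(x_1+\kappa x_2)$. For $(U,X_1^n)\perp X_2^n$, define

$$T_t=(\bar Z^{t-1},Y_{t+1}^n),\qquad\gamma_t=\mathbb E[X_{2,t}|U,T_t].$$

Then

$$I(U;Y^n)-I(U;Z^n)\le\frac{\lambda(\zeta)}2\sum_{t=1}^n\mathbb E\operatorname{Var}(\gamma_t|T_t).\tag{12}$$

*Proof.* By data processing, it suffices to prove the bound with $\bar Z$ in place of $Z$. Telescoping $I(U;\bar Z^t,Y_{t+1}^n)$ over $t$ gives the identity of [15],

$$I(U;Y^n)-I(U;\bar Z^n)=\sum_t\bigl[I(U;Y_t|T_t)-I(U;\bar Z_t|T_t)\bigr].$$

Put $\alpha_t=\mathbb E[X_{1,t}|U,T_t]$. Given $(U,T_t)$, the means of $Y_t$ and $\bar Z_t$ are $\eta\alpha_t$ and $\zeta(\alpha_t+\kappa\gamma_t)$, whether or not the inputs are conditionally independent.

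Fix a value of $T_t$, and let $s_1,s_2$ be the conditional standard deviations of $\alpha_t,\gamma_t$. Each mutual information is a Jensen gap of $\phi$. The bounds on $\phi''$ show that their difference is at most

$$\frac12\left[\frac{\eta^2s_1^2}{1-\eta^2}-\zeta^2(s_1-\kappa s_2)^2\right].$$

This is a concave quadratic in $s_1$ with maximum $\lambda(\zeta)s_2^2/2$. ∎

### B. The non-adaptive capacity region

For $0\le\delta\le\log2$, let $r(\delta)$ be the largest $R_1$ in the non-adaptive capacity region at $R_2=\log2-\delta$. Thus $r(\log2)=C_{\rm N}$.

**Theorem 3.** Every channel (11) satisfies

$$r(\delta)\ge\frac{\eta^2\kappa^2\,\delta}{23\log2}.\tag{13}$$

If $\eta<d/\sqrt{1+d^2}$, then also

$$r(\delta)\le\lambda(d)\min\{\delta,1/2\},\tag{14}$$

$$\frac{\eta^2\kappa^2}{\mathrm e}\le\lim_{\delta\downarrow0}\frac{r(\delta)}\delta\le\lambda(d).\tag{15}$$

For $\eta\le d/2$, the bounds (13) and (14) differ by a factor of at most 32.

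*Proof. Step 1: Rate pairs from a block law.* Apply (3) to the $L$-fold channel with $U_1=U$ and $U_2=X_2^L$, where $X_2^L$ is not deterministic. Since $V$ is strictly positive, $B-D=H(X_2^L|Z^L)>0$. Also,

$$A+B-E=A-C+H(X_2^L|U,Z^L).$$

Hence the pair

$$\Bigl(\tfrac1L\bigl[I(U;Y^L)-I(U;Z^L)\bigr],\ \tfrac1LH(X_2^L)\Bigr)\tag{16}$$

is achievable whenever its first coordinate is positive.

*Step 2: Achievability.* For $0<\rho\le1$, let $(P_0,q_0)$ have means $(\kappa\rho,-\rho)$, and let $(P_1,q_1)$ have the opposite means. Both make $Z$ uniform, and

$$1-\mathsf h(P_0W,P_1W)=\sqrt{1-(\eta\kappa\rho)^2}.$$

Proposition 1 applies with $L=\lceil4/(\eta\kappa\rho)^2\rceil\le5/(\eta\kappa\rho)^2$. The first coordinate of (16) is then at least $(\eta\kappa\rho)^2/23$. The second is at least

$$H(X_2^L|S)/L=\log2-\phi(\rho)\ge(1-\rho^2)\log2.$$

Taking $\rho^2=\delta/\log2$ proves (13).

*Step 3: Converse.* Use Lemma 5 with $U=M_1$ and $\zeta=d$. Given $X_2^{t-1}$, the symbol $X_{2,t}$ is independent of $(M_1,T_t)$. Therefore

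$$\mathbb E\gamma_t^2\le2\mathbb E\phi(\gamma_t)=2\bigl[\log2-H(X_{2,t}|M_1,T_t)\bigr]\le2\bigl[\log2-H(X_{2,t}|X_2^{t-1})\bigr].$$

Fano's inequality and (1) give $H(X_2^n)\ge nR_2-o(n)$. Since also $\gamma_t^2\le1$, the sum in (12) is at most $n\min\{2\delta,1\}+o(n)$. Together with (2) and secrecy, this proves (14). For $\eta\le d/2$ we have $\lambda(d)\le2\eta^2\kappa^2$, and $46\log2<32$.

*Step 4: Slope.* Time sharing makes $r$ concave, and $r(0)=0$ by (14). The limit in (15) therefore exists and is at most $\lambda(d)$. Appendix B proves the lower bound. ∎

For the representative channel of [1], the non-adaptive region is a rectangle, so User 2's payload costs no secrecy. Over a weak link the two rates compete. Secrecy requires User 2 to give up rate, and it disappears at $R_2=\log2$.

**Corollary 1 (Size of the adaptive gain).** For every channel (11), $C_{\rm A}/C_{\rm N}\le16/\kappa^2$. For fixed $a,b$,

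$$\liminf_{\eta\downarrow0}C_{\rm A}/C_{\rm N}\ge1/\kappa^2.$$

*Proof.* The first claim follows from $C_{\rm A}\le\eta^2\log2$ and (13). As $\eta\downarrow0$, (10) gives $C_{\rm A}\sim\eta^2/2$, while (14) gives $C_{\rm N}\le(1+o(1))\eta^2\kappa^2/2$. ∎

The representative channel has $a=1/10$, $b=1/5$, and $\kappa=1/7$. Its gain is about 1.64 without link noise, is at least 49 in the weak-link limit, and never exceeds 784.

### C. Required block length

**Proposition 3.** For the channel (11) with $\eta\le d/4$, and every $k\ge1$,

$$\Gamma_k\le4(k-1)\eta^4\kappa^4.$$

Hence $\Gamma_k\ge\theta C_{\rm N}$ requires $k\ge1+\theta/(92\eta^2\kappa^2)$. Conversely, $k=\lceil4/(\eta\kappa)^2\rceil$ gives $\Gamma_k\ge C_{\rm N}/23$.

*Proof.* Use Lemma 5 with $\zeta=2\eta<1/2$, so that $\lambda(\zeta)\le\frac{16}{11}\eta^2\kappa^2$. Since $\phi''\ge1$ and $X_2^k$ is independent of $(U,X_1^k,Y^k)$,

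$$\mathbb E\operatorname{Var}(\gamma_t|T_t)\le\operatorname{Var}(\gamma_t)\le2I(X_{2,t};U,T_t)\le2I(X_2^k;\bar Z^{t-1}|X_1^k).$$

Compare each output with the binary law of mean $\zeta x_1$. The $\chi^2$-divergence is $\zeta^2\kappa^2/(1-\zeta^2)\le\frac{16}3\eta^2\kappa^2$. The last mutual information is thus at most $\frac{16}3(t-1)\eta^2\kappa^2$. Summation in (12) gives

$$\Gamma_k\le\tfrac{128}{33}(k-1)\eta^4\kappa^4.$$

The other claims follow from $\eta^2\kappa^2/23\le C_{\rm N}\le\eta^2\kappa^2$ and Step 2 of the preceding proof with $\rho=1$. ∎

In this range $\Gamma_1=0$. The single-letter bound (3) therefore gives no secret rate, although non-adaptive codes retain a fixed fraction of the link capacity.

## VIII. Conclusion

For a finite forward link unaffected by its receiver's input, confusable input laws determine the non-adaptive secrecy capacity up to a constant factor and an error $o(c)$. This gives an exact condition for retaining a fixed fraction of the capacity of every such link. With a noiseless return link that can carry a key, it is also the exact condition for bounded adaptive gain. The binary family of [1] satisfies it, and its gain over weak binary symmetric links has order $\kappa^{-2}$.

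The exact leading constant remains open, including the factor $\mathrm e$ in (15). We also have no explicit rate for $\omega_V$, and the converse does not cover forward links that depend on $X_2$.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $p=\Pr\{J=1|Y\}$. Then $\mathbb Ep=\theta$ and

$$\mathbb E\sqrt{p(1-p)}=\sqrt{\theta(1-\theta)}\,(1-\mathsf h).$$

The function $2\sqrt{p(1-p)}-h_2(p)$ is concave, because its second derivative is

$$\frac1{p(1-p)}-\frac1{2[p(1-p)]^{3/2}}\le0.$$

Jensen's inequality gives the upper bound.

Shannon entropy is at most Rényi entropy of order $1/2$, so $h_2(p)\le\log\bigl(1+2\sqrt{p(1-p)}\bigr)$. For $\theta=1/2$, Jensen's inequality gives $H(J|Y)\le\log(2-\mathsf h)$. Finally, $-\log(1-\mathsf h/2)\ge\mathsf h/2$. ∎

*Proof of Lemma 2.* By Lemma 1, any two output laws of $W$ satisfy $\mathsf h\le2c$. Let $\tau=\|P-P'\|>0$, and write $P-P'=\tau(Q_+-Q_-)$ with probability laws $Q_\pm$. Set

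$$P^*=\frac{P+\tau Q_-}{1+\tau}=\frac{P'+\tau Q_+}{1+\tau}.$$

Concavity and nonnegativity of $f$ give $(1+\tau)f(P^*)\ge f(P)$. Let $J$ indicate the component in the second mixture. The chain rule and Lemma 1 give

$$(1+\tau)f(P^*)=f(P')+\tau f(Q_+)+(1+\tau)I(J;Y)\le f(P')+\tau c+4c\sqrt\tau.$$

Use $\tau\le\sqrt\tau$, and then exchange $P$ and $P'$. ∎

*Proof of Lemma 3.* If $|\mathcal X_1|=2$, every law in $\mathcal P_v$ is a mixture of its two extreme elements. The channel from $U$ to $Y$ then factors through a bit that selects one of them. Lemma 1 gives $I(U;Y)\le\Lambda$.

In general, let $P^{(x)}$ maximize $P(x)$ over $\mathcal P_v$, and let $Q$ be the average of these $|\mathcal X_1|$ laws. Every $P\in\mathcal P_v$ satisfies $PW\le|\mathcal X_1|\,QW$. Convexity of $\mathsf h$ gives $\mathsf h(PW,QW)\le\Lambda$. We use the inequality [17, Lemma 5]

$$D(\nu\|\nu')\le\Bigl(4+2\log\max_y\frac{\nu(y)}{\nu'(y)}\Bigr)\mathsf h(\nu,\nu').$$

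It yields $I(U;Y)\le\max_{P\in\mathcal P_v}D(PW\|QW)\le K\Lambda$. ∎

## Appendix B. Proof of the lower bound in (15)

Let $\Theta$ be uniform on $[-1,1]$. Independently, let $\Xi$ have mean zero and a bounded density on $[-1,1]$. Denote its entropy power by $N$, so that its differential entropy is $\frac12\log(2\pi\mathrm eN)$.

Fix $0<\rho\le1$. Given these variables, the two users independently send $L$ i.i.d. symbols with means $\Theta$ and $\rho\Xi$, respectively.

The law of $Z^L$ depends on $(\Theta,\Xi)$ only through $\Theta+\kappa\rho\Xi$, which lies in $[-1-\rho,1+\rho]$. Hence

$$I(\Theta;Z^L)\le I(\Theta;\Theta+\kappa\rho\Xi)\le\log\bigl(2(1+\rho)\bigr)-\tfrac12\log(2\pi\mathrm e\kappa^2\rho^2N).$$

The estimator $(L\eta)^{-1}\sum_tY_t$ of $\Theta$ has mean squared error at most $1/(L\eta^2)$. The Gaussian maximum-entropy bound gives

$$I(\Theta;Y^L)\ge\log2-\tfrac12\log\frac{2\pi\mathrm e}{L\eta^2}.$$

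The difference of the two mutual informations is therefore at least $1/2$ for

$$L=\left\lceil\frac{\mathrm e(1+\rho)^2}{\eta^2\kappa^2\rho^2N}\right\rceil.$$

Finite quantizations $U$ of $\Theta$ approximate both mutual informations arbitrarily well. Also, $H(X_2^L)/L\ge\log2-\delta_\rho$, where

$$\delta_\rho=\mathbb E\phi(\rho\Xi)=(1+o(1))\rho^2\operatorname{Var}(\Xi)/2\qquad(\rho\downarrow0).$$

By (16), $r(\delta_\rho)\ge1/(2L)$. Consequently,

$$\lim_{\delta\downarrow0}\frac{r(\delta)}\delta\ge\frac{\eta^2\kappa^2}{\mathrm e}\cdot\frac N{\operatorname{Var}(\Xi)}.$$

Centered Gaussian laws of vanishing variance, truncated to $[-1,1]$, make the last ratio tend to one. ∎

## References

[1] M. Hayashi and Y. Chen, "Adaptive coding for two-way wiretap channels with one-sided strong secrecy," arXiv:2609.13832, 2026.

[2] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

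[3] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," *IEEE Trans. Inf. Forensics Security*, 2011.

[4] M. Hayashi and Y. Chen, "Non-adaptive coding for two-way wiretap channel with or without cost constraints," arXiv:2310.13881, 2023.

[5] Y. Chen and M. Hayashi, "Two-way wiretap channel under mixed secrecy constraint," arXiv:2607.20172, 2026.

[6] X. He and A. Yener, "The role of feedback in two-way secure communications," arXiv:0911.4432, 2009.

[7] A. El Gamal, O. O. Koyluoglu, M. Youssef, and H. El Gamal, "The two-way wiretap channel: Achievable regions and experimental results," arXiv:1006.0778, 2010.

[8] Y. Chen and M. Hayashi, "Adaptive coding for two-way wiretap channel under strong secrecy," arXiv:2406.16662, 2024.

[9] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, 2011.

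[10] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, 2017.

[11] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[14] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, 2016.

[15] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[16] I. Csiszár, "Almost independence and secrecy capacity," *Probl. Inf. Transm.*, 1996.

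[17] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, 1998.
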